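\documentclass[aps,prl,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\langle}
\newcommand{\kt}{\rangle}
\newcommand{\Lag}{\mathcal{L}}
\begin{document}

\title{Extreme statistics of quantum state designs: sharp thresholds and worst-case ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest and smallest intensities of a complex random state of dimension $N$ obey known exact laws, with Gumbel and Weibull limits. We determine how far these laws extend to $k$-designs, the ensembles that reproduce the first $k$ moments of random states exactly. As $N\to\infty$, the Gumbel law holds for all $k$-designs if and only if $k/\ln N\to\infty$, and the Weibull law if and only if $k/N\to\infty$. Above these thresholds, and for $\ln k\le N^{1/5}$, the largest possible errors in the two cumulative distributions are asymptotic to $(\pi/e)\sqrt{N\ln N/[k(k+2N)]}$ and $(\pi/\sqrt{2e})N/k$. Designs attaining both constants are constructed. For $k\sim\kappa\ln N$ the optimal upper and lower limits on the maximum are found. It can exceed the random-state value $\ln N/N$ by a constant factor precisely when $\kappa<1/2$, and fall short of it by a constant factor precisely when $\kappa<1$.
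\end{abstract}
\maketitle

Extreme values provide a demanding test of whether a wave function is random. Lakshminarayan, Tomsovic, Bohigas and Majumdar \cite{LTBM} gave the exact distributions of the largest and smallest intensities of a complex random state, and found numerically that they describe eigenfunctions of the chaotic kicked rotor. The first distribution tends slowly to the Gumbel law, and the second quickly to an exponential (Weibull) law. The Gumbel law has since been proved for eigenvectors of Wigner matrices \cite{Bao,Benigni,Osman}, and the largest intensities have been proposed as a benchmark for quantum processors \cite{Micklitz}. In many-body dynamics, however, the randomness that can be established is often of finite order. The states form a $k$-design, which means that $k$ copies cannot distinguish them from random states \cite{Ambainis,Roberts}.

In this letter we find the order $k$ that the extreme-value laws require, and construct ensembles showing that it cannot be lowered. The closest earlier result is due to Hung \cite{Hung}. Using polynomial majorants and Gauss quadrature, he showed that the worst error in the cumulative distribution of \emph{one fixed} intensity is of order $k^{-1/2}(1+k/N)^{-1/2}$; see also \cite{Sen}. We start from the same two classical tools. An extreme, though, is decided jointly by $N$ events of probability about $1/N$, which is smaller than that error until $k$ is of order $N^{3/2}$. For extremes, high moments are known to give one-sided bounds \cite{Low,Liu}. In particular, Hunter-Jones and Haferkamp \cite{HJH} showed that order $\log_2N$, even approximately, keeps the largest intensity below $4\log_2N/N$ with high probability. We are not aware of earlier work giving the thresholds or the constants below.

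For a unit vector $|\psi\kt=\sum_{j=1}^Nz_j|j\kt$ write $u_j=|z_j|^2$, $t=\max_ju_j$ and $s=\min_ju_j$. For random states $u$ is uniform on the simplex. Denote this law by $\mu_N$ and its averages by $\br\cdot\kt$. The cumulative distributions of $t$ and $s$ are \cite{LTBM}
\begin{equation}
F_{\max}(x)=\sum_{m=0}^N(-1)^m\binom Nm(1-mx)_+^{N-1},\qquad
F_{\min}(x)=1-(1-Nx)_+^{N-1}.
\label{exact}
\end{equation}
Thus $Nt-\ln N$ is asymptotically Gumbel and $N^2s$ is asymptotically a unit exponential.

A $k$-design is any probability measure on states for which $(|\psi\kt\br\psi|)^{\otimes k}$ has exactly its random-state average. Every polynomial in $u$ of degree at most $k$ then has its $\mu_N$ average. Conversely, a law on the simplex with this property becomes a $k$-design when independent uniform phases are attached, because the phases remove every monomial in $z,\bar z$ that is not a monomial in $u$ (compare \cite{Kuperberg}). We therefore identify designs with such laws $\nu$, and define
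\begin{equation}
D_{\max}(N,k)=\sup_\nu\sup_x|\nu(t\le x)-F_{\max}(x)|,\qquad
D_{\min}(N,k)=\sup_\nu\sup_x|\nu(s\le x)-F_{\min}(x)|.
\end{equation}
Three results will be proved. Limits are taken as $N\to\infty$ with $k=k(N)$, and $\sim$ means that the ratio tends to one.

(A) \emph{Suppose that $\ln k\le N^{1/5}$. Then}
\begin{align}
D_{\max}(N,k)&\sim\frac{\pi}{e}\sqrt{\frac{N\ln N}{k(k+2N)}}&&\text{if }k/\ln N\to\infty,\label{Dmax}\\
D_{\min}(N,k)&\sim\frac{\pi}{\sqrt{2e}}\,\frac Nk&&\text{if }k/N\to\infty.\label{Dmin}
\end{align}
\emph{For arbitrary $k(N)$, every sequence of $k$-designs has the Gumbel limit if and only if $k/\ln N\to\infty$, and the Weibull limit if and only if $k/N\to\infty$.}

(B) \emph{For all $N\ge2$ and $m\ge1$ there is a $2m$-design with}
\begin{equation}
\nu(s=0)=1-\frac{m+N}{m+1}\left(\frac{m}{m+1}\right)^{N-1}.
\label{zeros}
\end{equation}
\emph{If $m=o(N)$, its states have an exactly vanishing component with probability tending to one.}

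(C) \emph{Let $k/\ln N\to\kappa\in(0,\infty)$. Put $a_-=\min(\kappa,1)$. Put $a_+=1$ if $\kappa\ge1/2$, and otherwise}
\begin{equation}
a_+=\kappa(1+\cosh\tau),\qquad\text{where }\ \kappa(1+\tau+e^{-\tau})=1,\quad\tau>0.
\label{aplus}
\end{equation}
\emph{For every sequence of $k$-designs and every $\epsilon>0$, the ratio $Nt/\ln N$ lies in $[a_--\epsilon,a_++\epsilon]$ with probability tending to one. For either sign there are $k$-designs for which it converges in probability to $a_\pm$.} Note that $a_+>1$ for $\kappa<1/2$, since $\sinh\tau>\tau$.

We begin with a single intensity, for which precise asymptotics are needed when both the order and the dimension grow. Let $w_n(u)=n(1-u)^{n-1}$ on $[0,1]$, the density of one intensity under $\mu_{n+1}$. Put $\omega=\omega(k,n)=\sqrt{k(k+2n)}$ and suppose that
\begin{equation}
n\to\infty,\qquad x\to0,\qquad\omega\sqrt x\to\infty,\qquad n\sqrt x/\omega\to0.
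\label{hyp}
\end{equation}
Set $h=2\pi\sqrt x/\omega$ and $\lambda=hw_n(x)$. The following two facts express that $k$ moments resolve the intensity near $x$ to within $h$.

(i) There is a finitely supported probability measure on $[0,1]$ that has the moments of $w_n$ up to order $k$ and an atom of mass at least $(1-o(1))\lambda$ at $x$.

(ii) There are polynomials $P^\pm$ of degree at most $k$ with $P^-\le{\bf1}_{u\le x}\le P^+$ on the real line and $\int|P^\pm-{\bf1}_{u\le x}|\,w_n\sim\lambda/2$.

These will be shown along every sequence obeying Eq.~(\ref{hyp}), so they hold uniformly wherever Eq.~(\ref{hyp}) does. That equation implies $\omega^2/n\to\infty$ and hence $k\to\infty$, so we may assume $k=2m$.

The Jacobi polynomials $y_j(u)={}_2F_1(-j,j+n;1;u)$ are orthogonal for $w_n$, with squared norms $n/(2j+n)$. Their derivatives are orthogonal for $u(1-u)w_n$, with squared norms $nj(j+n)/(2j+n)$. The polynomial $y=y_m$ satisfies
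\begin{equation}
u(1-u)y''+[1-(n+1)u]y'+\tfrac14\omega^2y=0.
\label{ode}
\end{equation}
We need the two kernels
\begin{align}
K(x,u)&=\sum_{j=0}^m\frac{2j+n}{n}y_j(x)y_j(u)
=\frac{m+n}{n}y(x)y(u)+\frac{x(1-x)y'(x)y(u)-u(1-u)y'(u)y(x)}{n(u-x)},\label{CD}\\
\tilde K(x)&=x(1-x)\sum_{j=1}^m\frac{2j+n}{nj(j+n)}y_j'(x)^2
=\frac{x(1-x)}{n}\left[\frac{m+n+1}{m+n}y'(x)^2-y(x)y''(x)\right].
\end{align}
The closed forms follow from the Christoffel--Darboux and differentiation formulae \cite[Sec.~4.5]{Szego}; in each case the two constants are fixed by the lowest and highest coefficients. By Eq.~(\ref{ode}), with $y$ and $y'$ evaluated at $x$,
\begin{align*}
nK(x,x)&=(m+1)(m+n)y^2-(n-1)xyy'+x(1-x)y'^2,\\
n\tilde K(x)&=m(m+n)y^2+[1-(n+1)x]yy'+\frac{m+n+1}{m+n}x(1-x)y'^2.
\end{align*}
Let $H=\omega^2y^2/4+x(1-x)y'^2$. Since $|yy'|\le H/(\omega\sqrt{x(1-x)})$, both expressions are asymptotic to $H$.

To evaluate $H$, put $u=\sin^2\theta$, $\rho=\sin\theta\cos^{2n-1}\theta$ and $v=\rho^{1/2}y$. Equation~(\ref{ode}) becomes $v_{\theta\theta}+Qv=0$, with the decreasing function
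\[
Q=\omega^2+2n-\tfrac34+\frac1{4\sin^2\theta}-\left[(n-1)^2-\tfrac14\right]\tan^2\theta.
\]
The energy $\mathcal E=Qv^2+v_\theta^2$ has derivative $Q_\theta v^2$, so $(\ln Q)_\theta\le(\ln\mathcal E)_\theta\le0$ where $Q>0$. The coefficient of $u^i$ in $y$ is bounded in modulus by $(\omega^2/4)^i/i!^2$, and is asymptotic to $(-\omega^2/4)^i/i!^2$ for fixed $i$. Hence $y(\sin^2(c/\omega))\to J_0(c)$ locally uniformly in complex $c$. The large-$c$ form of the Bessel function gives $\mathcal E\sim2\omega/\pi$ at $\theta=c/\omega$ if $c\to\infty$ slowly enough. From there up to $u=x$ we have $Q\sim\omega^2$, so the same holds at $u=x$. At that point $\rho_\theta/\rho=o(\omega)$, whence $\mathcal E\sim4\rho H$, and $n\rho\sim\sqrt x\,w_n(x)$. Therefore
\begin{equation}
K(x,x)\sim\tilde K(x)\sim1/\lambda.
\label{christoffel}
\end{equation}

A polynomial $p$ of degree at most $2m$ that is nonnegative on $[0,1]$ is a sum of terms $A^2$ and $u(1-u)B^2$ of degree at most $2m$ \cite[Sec.~1.21]{Szego}. The Cauchy--Schwarz inequality gives $\int pw_n\ge\lambda_*p(x)$, where $1/\lambda_*=\max\{K(x,x),\tilde K(x)\}$. The functional $p\mapsto\int pw_n-\lambda_*p(x)$ is thus nonnegative, and so is represented by a finitely supported positive measure on $[0,1]$ \cite{Karlin}. Adding the mass $\lambda_*$ at $x$ proves (i).

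For (ii) use the local variable $u=x+h\zeta$. Since $h/x\to0$ and $nh\to0$, the coefficients of Eq.~(\ref{ode}) converge, after normalization, to those of $y_{\zeta\zeta}+\pi^2y=0$, locally uniformly in complex $\zeta$. Substitution in Eq.~(\ref{CD}), whose first term is negligible, gives in the same sense
\begin{equation}
\Psi(\zeta)\equiv\frac{K(x,x+h\zeta)^2}{K(x,x)^2}\longrightarrow\left(\frac{\sin\pi\zeta}{\pi\zeta}\right)^2.
\label{sine}
\end{equation}
The zeros $\xi_i$ of $\Psi$, listed with multiplicity, are real \cite[Thm.~3.3.4]{Szego}. We now construct the Chebyshev--Markov--Stieltjes polynomials by the Laplace transform method of Holt and Vaaler \cite{Holt}. Let $T=\sum_iX_i/\xi_i$ with independent unit exponentials $X_i$, so that $\E e^{\zeta T}=1/\Psi(\zeta)$ near the imaginary axis. There
\[
\Pi(\zeta)\equiv\Psi(\zeta)\E[e^{\zeta T};T<0]=1-\Psi(\zeta)\E[e^{\zeta T};T>0].
\]
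The two expressions continue $\Pi$ to the right and left half-planes, with $|\Pi|\le1+|\Psi|$. Thus $\Pi$ is a polynomial of degree at most $2m$. Define $P^+=\Pi+\Pr(T>0)\Psi$ and $P^-=P^+-\Psi$. For real $\zeta\ne0$,
\[
P^+-{\bf1}_{\zeta\le0}=\Psi\phi,\qquad
\phi(\zeta)=\Pr(T>0)+{\rm sign}(\zeta)\,\E[e^{\zeta T};\zeta T<0]\in[0,1],
\]
and $P^+=1$, $P^-=0$ at $\zeta=0$. This gives the required inequalities. By Eq.~(\ref{sine}) on the imaginary axis, $T$ converges to a symmetric continuous law. Hence $\phi$ has a pointwise limit obeying $\phi(\zeta)+\phi(-\zeta)=1$. By Eqs.~(\ref{christoffel}) and (\ref{sine}), the density in $\zeta$ of the probability measure $K(x,x)\Psi w_n\,du$ tends to the even probability density $(\sin\pi\zeta/\pi\zeta)^2$, pointwise and therefore in $L^1$. The mean of $\phi$ in this measure tends to $1/2$, which proves (ii).

We turn to the upper bounds in (A), treating the two extremes together. From now on $\omega=\omega(k,N)$. For the maximum put $I(u)={\bf1}_{u>x}$ and $\delta=\sqrt{N\ln N}/\omega$. For the minimum put $I(u)={\bf1}_{u\le x}$ and $\delta=N/\omega\sim N/k$. In both cases $\delta\to0$, and $L\equiv\ln(1/\delta)\le\ln k\le N^{1/5}$ for large $N$. The quantity to be controlled is the mean of $f=\prod_j[1-I(u_j)]$. Let $\Lambda=N\br I(u_1)\kt$. The coordinates of $\mu_N$ are negatively associated \cite{Joag}, so that $\br f\kt\le\prod_j\br1-I(u_j)\kt\le e^{-\Lambda}$. Also $\br f\kt\ge1-\Lambda$. Since $f$ is monotone in $x$, it suffices, at a cost $o(\delta)$, to consider
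\begin{equation}
\delta^{3/2}\le\Lambda\le2L.
\label{range}
\end{equation}
All estimates below are uniform in this range.

Take $n=N-\lceil\sqrt N\rceil$. For the maximum, $Nx=\ln(N/\Lambda)+o(1)$ and $w_n(x)\sim\Lambda$. For the minimum, $x\sim\Lambda/N^2$ and $w_n(x)\sim N$. Consequently
\begin{equation}
N\lambda\sim2\pi\delta\,\gamma(\Lambda),\qquad
\gamma(\Lambda)=\begin{cases}\Lambda\sqrt{1-\ln\Lambda/\ln N}&\text{(maximum)},\\ \sqrt\Lambda&\text{(minimum)},\end{cases}
\label{Nlambda}
\end{equation}
and $\gamma=O(L)$. Moreover $1/(\omega\sqrt x)=O(\delta^{1/4})$ and $N\sqrt x/\omega=O(\delta\sqrt L)$.

Truncated inclusion--exclusion is a standard device under limited independence \cite{Even}. Dividing the degree equally among its factors would lose the constant, so we give nearly all of it to one factor at a time. Put
\[
M=\lceil L^2\rceil,\qquad k'=\lfloor\delta^{1/5}k\rfloor,\qquad k''=k-(M+1)k'\sim k.
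\]
Since $\omega(k',n)\ge(k'/k)\omega(k,n)$, fact (ii) applies at both orders $k'$ and $k''$. At order $k'$, let $q$ be the majorant of $I$ and $g$ the difference between majorant and minorant. At order $k''$, let $P$ be either the majorant or the minorant, and $G$ their difference. Then
\begin{equation}
N\int qw_n=O(L),\qquad N\int(g+G)w_n=O(\delta^{4/5}L),\qquad
N\int|P-I|w_n\sim\pi\delta\gamma(\Lambda).
\label{oned}
\end{equation}

Write $a_j=a(u_j)$ for a function $a$ of one variable. Let $\sigma_r(a)$ be the $r$th elementary symmetric polynomial in the $a_j$, and $S_M(a)=\sum_{r=0}^M(-1)^r\sigma_r(a)$. A superscript $J$ or $j$ means that those coordinates are omitted. Put $d=q-I$, so that $0\le d\le g$, and $d_J=\prod_{j\in J}d_j$. Expansion gives $S_M(q)=\sum_{|J|\le M}(-1)^{|J|}d_JS^J_{M-|J|}(I)$. The Bonferroni inequality $|S^J_r(I)-f^J|\le\sigma^J_{r+1}(I)$ then yields
\[
\Big|S_M(q)-\sum_{|J|\le M}(-1)^{|J|}d_Jf^J\Big|\le\sum_{|J|\le M}d_J\sigma^J_{M+1-|J|}(I)\le\sigma_{M+1}(q).
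\]
Using $0\le f^J\le1$, and repeating the argument without coordinate $j$, we obtain
\begin{align*}
\Big|f-S_M(q)-\sum_jd_jf^j\Big|&\le b\equiv\sum_{r=2}^M\sigma_r(g)+\sigma_{M+1}(q),\\
|f^j-S_M^j(q)|&\le b^{(j)}\equiv\sum_{r=1}^M\sigma^j_r(g)+\sigma^j_{M+1}(q).
\end{align*}
Now split $d=(q-P)+(P-I)$, where $|q-P|\le g+G$. The result is the pointwise inequality
\begin{equation}
\Big|f-\Phi-\sum_j(P_j-I_j)f^j\Big|\le B,\qquad
\Phi=S_M(q)+\sum_j(q_j-P_j)S^j_M(q),\quad B=b+\sum_j(g_j+G_j)b^{(j)}.
\label{sandwich}
\end{equation}
Both $\Phi$ and $B$ are polynomials of degree at most $k$, so their averages are the same in every $k$-design. The minorant gives $f\le\Phi+B$, and the majorant gives $f\ge\Phi-B$. Average these over $\nu$ and use Eq.~(\ref{sandwich}) again under $\mu_N$, to find
\begin{equation}
|\E_\nu f-\br f\kt|\le\max_PN\br|P_1-I_1|f^1\kt+2\br B\kt.
\label{master}
\end{equation}

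The term $\br B\kt$ is negligible. For $r\le M+2\le N-n$, the joint density of $r$ intensities is at most
\[
N^r\Big(1-\sum_{i\le r}u_i\Big)_+^{N-1-r}\le N^r\prod_{i\le r}(1-u_i)^{n-1}\le\prod_{i\le r}2w_n(u_i).
\]
In particular $\br\sigma_r(a)\kt\le(2N\int aw_n)^r/r!$ for $a\ge0$. With Eq.~(\ref{oned}) this gives
\[
\br B\kt=O(\delta^{8/5}L^2)+\frac{[O(L)]^{M+1}}{(M+1)!}=o(\delta).
\]
For the other term, condition on $u_1=u$. The remaining intensities are $1-u$ times a sample of $\mu_{N-1}$. If $u\le N^{-1/4}$, then $Nxu\to0$, and the expected number of them with $I=1$ is $(1+o(1))\Lambda$. Negative association bounds the conditional mean of $f^1$ by $e^{-(1-o(1))\Lambda}$, while $w_{N-1}\le(1+o(1))w_n$. If $u>N^{-1/4}$, then $w_{N-1}/w_n\le\exp(-N^{1/4}/2)\le e^{-\Lambda}$ for large $N$. Hence
\begin{equation}
|\E_\nu f-\br f\kt|\le(1+o(1))\pi\delta\,\gamma(\Lambda)e^{-(1-o(1))\Lambda}+o(\delta).
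\end{equation}
The suprema of $\Lambda e^{-\Lambda}$ and $\sqrt\Lambda e^{-\Lambda}$ are $1/e$ and $1/\sqrt{2e}$, reached at $\Lambda=1$ and $\Lambda=1/2$. This proves the upper bounds in Eqs.~(\ref{Dmax}) and (\ref{Dmin}).

Next come the designs that attain these bounds. Fix $x=\ln N/N$ for the maximum and $x=1/(2N^2)$ for the minimum, so that $\Lambda$ tends to $1$ and $1/2$ respectively. The distributions in Eq.~(\ref{exact}) are continuous, so an atom forces an error of at least half its mass. It is therefore enough to make the extreme \emph{equal} to $x$ with probability at least
\begin{equation}
(1-o(1))\,2\pi\delta\,\gamma(\Lambda)e^{-\Lambda}.
\label{atom}
\end{equation}
By passing to subsequences we may assume that either $k=o(N)$, which concerns only the maximum, or $k\ge cN$ for some $c>0$.

For $k=o(N)$ we break the unit interval into pieces one at a time, in an adaptive version of the conical product rule \cite{Stroud}. Put $R_1=1$, $u_j=R_j\beta_j$ and $R_{j+1}=R_j-u_j$ for $j<N$, and $u_N=R_N$. Independent $\beta_j$ with densities $w_{N-j}$ give $\mu_N$. A polynomial of degree $k$ in $u$ has degree at most $k$ in each $\beta_j$. Integrating from the last variable to the first, we thus obtain a $k$-design whenever each $\beta_j$, conditionally on its predecessors, has the moments of $w_{N-j}$ up to order $k$. For the same reason, the pieces remaining after any step, once normalized, form conditionally a $k$-design of lower dimension.

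Fix $0<\eta<1$, and call step $j\le(1-\eta)N$ regular if $|R_j-(N-j)/N|\le N^{-1/3}$. The variance of $R_j$ is $O(1/N)$, so each such step is regular with probability $1-o(1)$. At a regular step draw $\beta_j$ from the measure (i), with $n=N-j$ and the atom at $x/R_j$. At all other steps use a Gauss rule. At a regular step $nx/R_j=\ln N+o(1)$, so $u_j=x$ has conditional probability at least
\[
(1-o(1))\,2\pi\sqrt{\frac{\ln N}{n}}\,\frac1{\sqrt{2kn}}\,\frac nN\sim\frac{2\pi\delta}N.
\]
Apply the upper bound just proved, and the Gumbel limit, to the remaining pieces. Given any past for which step $j$ is regular, all of $u_j,\dots,u_N$ lie below $x$ with probability $e^{-(N-j)/N}+o(1)$. The same is true of $u_{j+1},\dots,u_N$ given in addition that $u_j=x$. Let $A_j$ be the event that step $j$ is regular and that $u_i<x$ for all $i<j$. Since $\nu(t<x)\to1/e$, the first of these statements forces $\nu(A_j)=e^{-j/N}+o(1)$, uniformly in $j$. The probability that $u_j=x$ and all other intensities are smaller is then at least $(1-o(1))2\pi\delta/(eN)$. Summing these disjoint events and letting $\eta\to0$ gives Eq.~(\ref{atom}).

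The same scheme proves (B). Take the $\beta_j$ independent, each distributed according to the Gauss--Radau rule for $w_n$, $n=N-j$, with a node at $0$ and $m$ nodes in $(0,1)$. This rule is exact to degree $2m$, and its weight at $0$ is $1/K(0,0)=n/[(m+1)(m+n)]$. Hence
\[
\nu(s>0)=\prod_{n=1}^{N-1}\frac{m(m+n+1)}{(m+1)(m+n)},
\]
which telescopes to give Eq.~(\ref{zeros}).

For $k\ge cN$ the successive breaking loses a constant factor, and we perturb $\mu_N$ in all $N$ directions at once. Let $r=\lceil N^{0.9}\rceil$ for the maximum and $r=\lceil\sqrt{kN}\rceil$ for the minimum. Then $r=o(k)$ and $r\sqrt x\to\infty$. With $u=\sin^2\theta$ and $x=\sin^2\theta_0$, define
\[
\chi(u)=\sum_\pm\left[\frac{\sin r(\theta\pm\theta_0)}{r\sin(\theta\pm\theta_0)}\right]^4.
\]
Being even in $\theta$ and of period $\pi$, this is a polynomial in $u$, of degree at most $2r$. For angles in $[0,\pi/2]$ we have $|\sin(\theta\pm\theta_0)|\ge|\sqrt u-\sqrt x|$ and $\sin(\theta+\theta_0)\ge\sqrt x$. Thus
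\begin{equation}
\chi(x)\ge1,\qquad0\le\chi(u)\le\min\left\{1+o(1),\ \frac{2}{r^4|\sqrt u-\sqrt x|^4}\right\}\quad\text{on }[0,1].
\label{bump}
\end{equation}
Let $\alpha$ be the measure (i) for $n=N-1$ and order $k+2r$. The signed measure $\chi\,(\alpha-w_{N-1}du)$ annihilates all polynomials of degree at most $k$.

For each $j$ use the coordinates $u_j$ and $v^{(j)}=(u_i/(1-u_j))_{i\ne j}$, in which $\mu_N$ is the product of $w_{N-1}du_j$ and $\mu_{N-1}$. Fix $\eta>0$ and put
\[
\chi^*(a)=\max_{0\le u\le N^{-1/2}}\chi((1-u)a),\qquad V=\Big\{v:\sum_i\chi^*(v_i)\le\eta\Big\}.
\]
The design is
\begin{equation}
\nu=\mu_N+\frac1{1+2\eta}\sum_{j=1}^N\big[\chi\,(\alpha-w_{N-1}du)\big](du_j)\otimes\big[{\bf1}_V\mu_{N-1}\big](dv^{(j)}).
\label{glue}
\end{equation}
Its moments are correct, because at fixed $v^{(j)}$ every intensity is affine in $u_j$. It is positive provided that $\sum_j\chi(u_j){\bf1}_V(v^{(j)})\le1+2\eta$. If some $j$ has both $v^{(j)}\in V$ and $u_j\le N^{-1/2}$, the definition of $V$ bounds the whole sum $\sum_i\chi(u_i)$ by $1+o(1)+\eta$. Otherwise every contributing $u_j$ exceeds $N^{-1/2}$, and Eq.~(\ref{bump}) bounds the sum by $O(N^2/r^4)=o(1)$. So $\nu$ is a $k$-design for large $N$.

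The restriction to $V$ costs nothing asymptotically. By Markov's inequality, $\mu_{N-1}(V)\to1$ if $N\int\chi^*w_{N-2}\to0$. For the maximum, Eq.~(\ref{bump}) gives $\chi^*(a)=O(N^{-1.2})$ outside the window $|\sqrt a-\sqrt x|\le N^{-0.6}$. The window has length $o(1/N)$ and $w_{N-2}=O(1)$ on it, so the condition holds. For the minimum,
\[
N\int\chi^*w_{N-2}\le\int_0^N2\zeta\,\chi^*(\zeta^2/N^2)\,d\zeta.
\]
Since $r/N\to\infty$, the integrand tends to zero for $\zeta\ne2^{-1/2}$ and is $O(\min\{\zeta,\zeta^{-3}\})$, so the condition holds again. Finally, for $v$ drawn from $\mu_{N-1}$, the Gumbel and Weibull limits show that $I((1-x)v_i)=0$ for all $i$ with probability $e^{-\Lambda}+o(1)$. The terms containing $\alpha$ in Eq.~(\ref{glue}) therefore make the extreme equal to $x$ with probability at least $(1-o(1))N\alpha(\{x\})e^{-\Lambda}/(1+2\eta)$. Equation~(\ref{Nlambda}) holds also for $n=N-1$, and letting $\eta\to0$ gives Eq.~(\ref{atom}). This completes the proof of Eqs.~(\ref{Dmax}) and (\ref{Dmin}).

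The thresholds in (A) follow. The limit laws are continuous, so convergence for every sequence of designs is equivalent to $D\to0$. Since $D$ is nonincreasing in $k$, sufficiency needs no upper restriction on $k$. Conversely, suppose that $D_{\max}\to0$ along a subsequence on which $k/\ln N$ is bounded. Increase $k$ so that $k/\ln N$ diverges, but so slowly that the original values of $D_{\max}$ are $o(\delta)$. This contradicts Eq.~(\ref{Dmax}). The same argument applies to the minimum.

It remains to prove (C). At logarithmic order the normalization constraint can be removed. Consider nonnegative random variables $X_1,\dots,X_N$ with
\begin{equation}
\E\prod_jX_j^{p_j}=\prod_jp_j!\qquad\text{whenever }\sum_jp_j\le k.
\label{expmom}
\end{equation}
Multiplying the intensities of a design by an independent Gamma variable of shape $N$ produces such $X_j$. Conversely, given Eq.~(\ref{expmom}), put $Z=\sum_jX_j$ and $u_j=X_j/Z$, and reweight the law by $Z^k/\E Z^k$. The moments of $u$ of degree $k$ are then those of $\mu_N$, and the lower ones follow from $\sum_ju_j=1$. Now $Z$ has mean and variance $N$, and $\E Z^k\sim N^k$. The weight therefore tends to one in probability and, having mean one, in $L^1$. Thus (C) is equivalent to the same statement for $\max_jX_j/\ln N$ under Eq.~(\ref{expmom}).

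Let $\Lag_j$ be $(-1)^j$ times the $j$th Laguerre polynomial. These polynomials are orthonormal for $e^{-x}dx$, obey $|\Lag_j(x)|\le e^{x/2}$ for $x\ge0$, and satisfy \cite{Szego}
\begin{equation}
x\Lag_j=(j+1)\Lag_{j+1}+(2j+1)\Lag_j+j\Lag_{j-1}.
\label{rec}
\end{equation}
By induction, $1=\Lag_0\le\Lag_1\le\dots\le\Lag_{m+1}$ for $x\ge4m+2$. The zeros of $\Lag_m$ are real and lie below this range, so $\Lag_m$ is increasing on it. The Plancherel--Rotach formula \cite[Thm.~8.22.8]{Szego} gives
\begin{equation}
\frac{\ln\Lag_m(x)^2}{2m}\to1+\tau+e^{-\tau}\qquad\text{if }m\to\infty,\quad\frac x{2m}\to1+\cosh\tau,\quad\tau>0.
\label{PR}
\end{equation}

Consider the upper limit, first for $\kappa<1/2$. With $m=\lfloor k/2\rfloor$ and $x=(a_++\epsilon)\ln N$, Eqs.~(\ref{aplus}) and (\ref{PR}) give $\Pr(X_j\ge x)\le\Lag_m(x)^{-2}=o(1/N)$, and a union bound applies. To attain this limit, take $m=\lceil k/2\rceil$ and $x=(a_+-\epsilon)\ln N$ with $\epsilon$ small. The zeros in $u$ of $\Lag_{m+1}(u)\Lag_m(x)-\Lag_m(u)\Lag_{m+1}(x)$ carry a quadrature rule for $e^{-u}du$ with positive weights, exact to degree $2m$ \cite{Akhiezer}. Its nodes are positive, because $\Lag_{m+1}(u)$ and $\Lag_m(u)$ have opposite signs for $u\le0$. Its weight at the node $x$ is
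\[
\Big[\sum_{j\le m}\Lag_j(x)^2\Big]^{-1}\ge\frac1{(m+1)\Lag_m(x)^2}\gg\frac1N.
\]
Independent $X_j$ drawn from this rule reach $x$ with probability tending to one, and we let $\epsilon\to0$ slowly. For $\kappa\ge1/2$ the upper limit follows by lowering the order, since $a_+\to1$ as $\kappa\uparrow1/2$. It is attained by random states.

For the lower limit fix $0<a<\min(\kappa,1)$, and put
\[
m=\lfloor\tfrac14a\ln N\rfloor,\qquad r=\lfloor\sqrt m\rfloor,\qquad A=r^{-1/2}\sum_{j=m-r+1}^m\Lag_j.
\]
Then $\int A^2e^{-x}dx=1$, and Eq.~(\ref{rec}) gives $\int(x-4m)^2A^2e^{-x}dx=O(r^2+m^2/r)=o(m^2)$. Let $Y_j=A(X_j)^2$ if $|X_j-4m|\le\epsilon m$, and $Y_j=0$ otherwise. Since $4m\le k$, Eq.~(\ref{expmom}) and Chebyshev's inequality give $\E Y_j=1-o(1)$, and also $\E Y_iY_j\le1$ for $i\ne j$. For small $\epsilon$ we have $\E Y_j^2\le re^{(4+\epsilon)m}=o(N)$. Therefore
\[
\Pr\Big(\max_jX_j\ge(4-\epsilon)m\Big)\ge\frac{(\E\sum_jY_j)^2}{\E(\sum_jY_j)^2}\to1.
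\]
This proves the lower limit. For $\kappa\ge1$ it is attained by random states.

For $\kappa<1$ it is attained by a mixture of two product laws. Put $m=\lfloor k/2\rfloor$ and $x_0=(2+\epsilon)m$. We use a restricted-range inequality of Mhaskar--Saff type \cite{Mhaskar}: there are numbers $\eta_m\to0$, $\eta_m>0$, such that
\begin{equation}
\int_{x_0}^\infty|p|e^{-x}dx\le\eta_m\int_0^{2m}|p|e^{-x}dx\qquad\text{whenever }\deg p\le m.
\label{MS}
\end{equation}
To verify it, take the branch $R=\sqrt{\zeta(\zeta-2)}\sim\zeta$ at infinity. The function $p(m\zeta)e^{-m(\zeta-R)}(\zeta-1+R)^{-m-1}$ is analytic off $[0,2]$, vanishes at infinity, and has modulus $|p(m\zeta)|e^{-m\zeta}$ on the cut. Cauchy's formula at $\zeta=1+\cosh\tau$ gives
\[
|p(m\zeta)|e^{-m\zeta}\le\frac{e^{\tau-m(\sinh\tau-\tau)}}{\pi(\zeta-2)}\int_0^2|p(mv)|e^{-mv}dv,
\]
and integration over $\zeta\ge2+\epsilon$ yields Eq.~(\ref{MS}).

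By Eq.~(\ref{MS}) and the Hahn--Banach theorem, there is a real function $\varphi$ supported on $[0,2m]$, with $|\varphi|\le\eta_m$, such that $\int p\varphi e^{-x}dx=\int_{x_0}^\infty pe^{-x}dx$ for $\deg p\le m$. Then
\[
\alpha_0=(1+\varphi){\bf1}_{[0,x_0]}e^{-x}dx,\qquad
\alpha_1=\frac{(1+\eta_m)e^{-x}dx-\alpha_0}{\eta_m}
\]
are probability measures on $[0,\infty)$ with the exponential moments up to order $m$. Give $X$ the law
\begin{equation}
\frac{\alpha_0^{\otimes N}+\eta_m\alpha_1^{\otimes N}}{1+\eta_m}.
\end{equation}
In a monomial of degree at most $k$, at most one exponent exceeds $m$. The other factors have the correct means in both components, and the remaining factor has the correct mean in the mixture, whose one-variable marginal is exactly exponential. Thus Eq.~(\ref{expmom}) holds. Yet $\max_jX_j\le x_0\le(1+\epsilon/2)k$ with probability at least $1/(1+\eta_m)$. Letting $\epsilon\to0$ slowly completes the proof of (C).

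To summarize, the extreme statistics of random states are forced by moments in four stages. Order $\frac12\ln N$ excludes anomalously high peaks, order $\ln N$ fixes the height of the highest, order $k\gg\ln N$ fixes its Gumbel fluctuations, and only order $k\gg N$ fixes the law of the minimum. The law that converges faster in $N$ is thus by far the more demanding: for a register of qubits, the required order is just above linear in the number of qubits for the maximum, and exponential for the minimum. These are worst-case statements about exact designs. A particular chaotic system may obey both laws for other reasons, but below these thresholds the design property alone cannot account for it.

\end{document}
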